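# Efficient Active Learning of Noisy Halfspaces at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many noisy labels a polynomial-time algorithm needs to actively learn a $d$-dimensional homogeneous halfspace under an isotropic log-concave distribution. If the labels pass through a memoryless channel of capacity $\mathsf C$, the answer in high dimension is $(1+o(1))\,d\ln(1/\epsilon)/\mathsf C$. No algorithm does better, even with membership queries and unbounded computation. Our algorithm needs only $\tilde O(d/\epsilon)$ unlabeled examples. Under $\eta$-Massart noise whose flipping probability is an unknown Lipschitz function of the example, a variant attains the optimal leading term, with $\mathsf C=\ln 2-H(\eta)$. The main idea is that adaptive querying can play the role that spatial coupling plays in coding theory.

## 1 Introduction

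An active learner sees many unlabeled examples and pays for the labels of a few. For halfspaces the gain is exponential: under an isotropic log-concave distribution, $N$ noiseless labels give error $\exp(-\Omega(N/d))$ (Balcan and Long, 2013). Much work has gone into keeping this gain when the labels are noisy and the learner must run in polynomial time. We study two noise models. Write $h_w(X)=\operatorname{sign}\langle w,X\rangle$, and let $w^\star$ be the target.

**Definition 1 (Channel noise).** Let $W$ be a channel from $\{-1,+1\}$ to a finite alphabet. The labels have *$(W,\eta_0)$-channel noise* if, for every $X$, the law of the label is within total variation distance $\eta_0$ of $W(\cdot\mid h_{w^\star}(X))$.

This covers random classification noise, class-conditional noise and random abstentions.

**Definition 2 (Lipschitz Massart noise).** Binary labels have *$\eta$-Massart noise* if $\eta(X):=\Pr(y\ne h_{w^\star}(X)\mid X)\le\eta<\frac12$ for all $X$. The noise is *$\Lambda$-Lipschitz* if the function $\eta(\cdot)$ is.

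Zhang and Li (2021) gave an efficient algorithm that uses $\tilde O(d/(1-2\eta)^2)$ labels under Massart noise. This meets the lower bound up to logarithmic factors. The lower bound comes from coding theory. Specifying a halfspace to error $\epsilon$ takes about $d\ln(1/\epsilon)$ nats, and a label carries at most $\mathsf C$ nats, the capacity of the noise channel. So the error after $N$ labels is at least about $\exp(-\mathsf CN/d)$, and even a constant-factor loss in labels is a polynomial loss in accuracy. Two questions remain.

1. Can the Shannon limit be attained at all? The learner cannot design its code. It can only choose among polynomially many random points in high dimension.
2. Can it be attained in polynomial time? The learner faces a dense system of noisy linear inequalities, and its posterior is not log-concave.

**Our results.** We answer both questions positively, for every isotropic log-concave distribution in sufficiently high dimension. Fix $\gamma>0$.

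1. For every channel $W$ of capacity $\mathsf C>0$, an efficient algorithm learns with $(1+\gamma)\,d\ln(1/\epsilon)/\mathsf C+O(d)$ labels (Theorem 1). The leading term dominates once $\epsilon$ is below a constant, and it cannot be improved (Theorem 3). The algorithm tolerates a constant $\eta_0>0$. In particular, it learns almost one bit per label under arbitrary Massart noise of a small constant rate.
2. For every $\eta\in(0,\frac12)$, under $\Lambda$-Lipschitz $\eta$-Massart noise, $(1+\gamma)\,d\ln(1/\epsilon)/(\ln2-H(\eta))+d\operatorname{polylog}(d\Lambda)$ labels suffice (Theorem 2). Here $H$ is the binary entropy in nats. The leading term is again optimal.

We do not obtain the sharp bound for Massart noise that is both large and discontinuous.

**Techniques.** Margin-based algorithms query near the current decision boundary, improve the estimate, and repeat at a finer scale. A label has more to give after the scale at which it was bought: when the estimate has improved, a few old examples lie very near the new boundary and are highly informative. Summed over all finer scales, the Fisher information of a well-placed label is exactly $2\mathsf C$ (Lemma 1). Our algorithm collects this sum by rescoring all the labels of a phase in every round, while a small batch of new labels keeps the process moving.

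Reusing labels makes the estimate depend on the examples being scored. We remove this dependence by recursive cross-fitting. We then prove a dimension-free central limit theorem for the estimation errors. It shows that the margins of a fresh example follow a Brownian motion, even though its coordinates may be dependent and far from Gaussian.

## 2 Related work

**Efficient active learning of halfspaces.** The margin-based method is due to Balcan, Broder and Zhang (2007). Efficient noise-tolerant versions were given by Balcan and Feldman (2013), Awasthi, Balcan and Long (2017), Yan and Zhang (2017), Zhang, Shen and Awasthi (2020), and Zhang and Li (2021). Their label bounds lose unspecified constants, logarithmic factors or more. We keep their outer structure of initialization followed by local refinement.

**Active learning as feedback coding.** In one dimension, noisy binary search attains capacity (Horstein, 1963; Burnashev and Zigangirov, 1974; Gretta and Price, 2024). With synthesized queries, halfspaces reduce to such searches (Chen, Hassani and Karbasi, 2017), but a random pool of polynomial size does not contain those queries. Query by committee gains a constant amount of information per noiseless label (Freund et al., 1997). Canal, Bloch and Rozell (2021) cast active learning as feedback coding and proposed an approximate posterior matching rule. Cui, Saglietti and Zdeborová (2020) studied query selection by message passing on Gaussian data, using the replica method and simulations. We know of no earlier proof that an efficient pool-based learner attains capacity in high dimension under noise, even for Gaussian data.

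**Message passing and spatial coupling.** Our decoder is a cross-fitted relative of generalized approximate message passing (Rangan, 2011). Spatial coupling lets message passing reach information-theoretic limits by building a chain structure into the code (Kudekar, Richardson and Urbanke, 2011; Donoho, Javanmard and Montanari, 2013; Barbier, Dia and Macris, 2019). Lemma 1 is an entropy identity of the kind used there. In our setting the chain is the sequence of scales. Universality of message passing is known for independent matrix entries (Bayati, Lelarge and Montanari, 2015). To handle log-concave rows, we combine the near-linearity of random projections (Hall and Li, 1993) with a perturbative Stein argument in the spirit of Chatterjee (2008).

## 3 Preliminaries

The learner draws unlabeled examples from an unknown isotropic log-concave distribution $D_X$ on $\mathbb R^d$ and may ask once for the label of each. Its goal is a classifier $h$ with $\operatorname{dis}(h):=\Pr(h(X)\ne h_{w^\star}(X))\le\epsilon$. Under Massart noise the excess error lies between $(1-2\eta)\operatorname{dis}(h)$ and $\operatorname{dis}(h)$, so the two criteria give the same leading term. We write $\angle(\cdot,\cdot)$ for angles, $\Phi$ for the standard normal distribution function, $B(\cdot)$ for standard Brownian motion, and $p=d-1$.

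The channel $W$, the slack $\gamma$ and the failure probability $\delta$ are fixed. Implied constants, small constants $c$, and the powers of logarithms in $\tilde O$ may depend on them. The algorithm has a large constant parameter $T$. In a bound that displays $T$, the constants do not depend on $T$.

We make two normalizations.

- All entries of $W$ are positive. Replacing each label by a uniform symbol with small probability ensures this, and changes $\mathsf C$ arbitrarily little.
- Each label $y$ is converted to $\tilde y\in\{-\lambda,\lambda\}$, for a constant $\lambda$, whose mean under $W(\cdot\mid\pm1)$ is $\pm1$. The two rows of $W$ are linearly independent, so some function of $y$ has these means, and we round it at random.

**Fact 1.** Let $x\in\mathbb R^p$ be log-concave with $\|\mathbb E xx^\top\|=O(1)$.

1. For $k\ge1$, $\|\langle a,x\rangle\|_{L^k}=O(k\|a\|)$ and $\big\|\,\|x\|\,\big\|_{L^k}=O(k\sqrt p)$ (Lovász and Vempala, 2007).
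2. For every matrix $M$, $\operatorname{Var}(x^\top Mx)=O(\ln p)\|M\|_F^2$. This follows from the $O(\ln p)$ bound on the Poincaré constant (Klartag, 2023).
3. The matrix of $n\le p^2$ independent copies of $x$ has norm $O(\sqrt n+\sqrt p)$ with probability $1-e^{-c\sqrt p}$. If $n/p\to\infty$, the empirical second moment converges in operator norm (Adamczak et al., 2010).

Under $D_X$, a band $|\langle w,X\rangle|\le\rho\|w\|$ with $\rho\le1$ has mass $\Theta(\rho)$, and $\operatorname{dis}(h_w)=\Theta(\angle(w,w^\star))$ (Balcan and Long, 2013; Awasthi et al., 2017).

By duality, items 1 and 2 give, for any random variable $\psi$,
$$\|\mathbb E[x\psi]\|=O(\|\psi\|_{L^2}),\qquad \|\mathbb E[xx^\top(\psi-\mathbb E\psi)]\|_F=O(\sqrt{\ln p}\,\|\psi\|_{L^2}).\tag{1}$$

For a unit vector $w$, let $X^\perp$ be the projection of $X$ onto $w^\perp$. The *section* $P_w$ is the law on $w^\perp$ whose density is proportional to that of $D_X$. Lemma 7 in Appendix F shows that a thin band looks like the product of $P_w$ and a uniformly distributed margin.

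## 4 Algorithm

The main algorithm maintains a unit vector $w$ and a bound $r$ on $\angle(w,w^\star)$. Almost all labels are spent in Refine, which shrinks $r$ by a large constant factor. Check catches its occasional failures. The constant $\Delta$ is fixed in Appendix A, and $c_1,r_0,L$ in Lemmas 3 and 4.

> **Algorithm 1: Main algorithm**
> 1. Set $w\leftarrow\text{Initialize}(r_0)$ and $r\leftarrow r_0$.
> 2. While $r>c\epsilon$:
>    - Set $w'\leftarrow\text{Refine}(w,r)$ and $r'\leftarrow c_1T^3e^{-\Delta T/2}r$.
>    - If $\text{Check}(w',Lr')$ accepts, set $(w,r)\leftarrow(w',L^2r')$.
> 3. Return $w$.

Refine changes to local coordinates and calls Decode, which we describe first.

### 4.1 Procedure Decode and its guarantees

In local coordinates an example is a pair $(z,x)\in[-A,A]\times\mathbb R^p$. Its true label is the sign of $s=z+\langle\theta,x\rangle$, where $\theta$ is unknown and $\|\theta\|\approx1$. Define
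$$P(y\mid\omega)=W(y\mid+1)\Phi(\omega)+W(y\mid-1)\Phi(-\omega),$$
$$g(y,\omega)=\partial_\omega\ln P(y\mid\omega),\qquad I(\omega)=\sum_yP(y\mid\omega)g(y,\omega)^2.$$
These are the label law, the score and the Fisher information when $s\sim N(\omega,1)$. The function $g$ and its derivatives are bounded, and $I>0$.

Suppose we buy a label whose predicted margin is $q$ standard deviations. After the error variance has shrunk by a factor $e^{\tau}$, its expected Fisher information in the new units is
$$j(q,\tau)=\mathbb E\,I\big(e^{\tau/2}q+\sqrt{e^\tau-1}\,\xi\big),\qquad\xi\sim N(0,1).$$

**Lemma 1.** The integral $\frac12\int_0^\infty j(q,\tau)\,d\tau$ equals the mutual information across $W$ when the input is $+1$ with probability $\Phi(q)$.

*Proof.* Let $y\sim W(\cdot\mid\operatorname{sign}(q+B(1)))$. Given the path up to time $t$, the probability of the symbol $y$ is $M_y(t)=P\big(y\mid(q+B(t))/\sqrt{1-t}\big)$. This is a bounded martingale, bounded away from zero. Itô's formula gives
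$$\frac{d}{dt}\,\mathbb E\sum_yM_y\ln M_y=\frac1{2(1-t)}\,\mathbb E\,I\Big(\frac{q+B(t)}{\sqrt{1-t}}\Big).$$
The left side integrates over $[0,1)$ to the mutual information. On the right, substitute $1-t=e^{-\tau}$. ∎

We choose $q$ so that the input law attains capacity. For an asymmetric channel the best queries thus generally lie off the estimated boundary. Decode aims at squared error $v_t=e^{-\Delta t}$ after $t$ rounds, and buys about $\nu p$ labels per round, where
$$\nu=(1+\gamma)\Delta/(2\mathsf C).$$

It uses a smooth cutoff $\chi$ supported near $q$ and the weights $\alpha(\omega,\pm1)=\chi(\omega)\pm\sqrt{\chi(\omega)(1-\chi(\omega))}$. For a uniformly random sign, $\mathbb E\alpha=\mathbb E\alpha^2=\chi$, so $\alpha$ is a smooth substitute for a Bernoulli variable. Appendix A specifies $\chi$ and the constants $A,\kappa_u,J_t,\beta_t,\sigma_t$.

> **Algorithm 2: Decode**
> 1. For $u=0,\dots,T-1$, draw batch $u$ of $\lceil\kappa_up\rceil$ unlabeled examples. Give each example a random sign $\varepsilon_i$. Draw independent $Z^t\sim N(0,\mathrm{Id}/p)$.
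> 2. Split the examples evenly into $K=\lceil\ln d\rceil$ folds. For a set $S$ of folds, let $S+i$ be $S$ together with the fold of example $i$. Put $m^0_S=0$.
> 3. For $t=0,\dots,T-1$ and each $S$ with $|S|\le T-t-1$:
>    - For each example $i$ outside the folds of $S$, in a batch $u\le t$, put
>    $$\omega^l_{i,S}=z_i+\langle x_i,m^l_{S+i}\rangle\ \ (l\le t),\qquad h^t_{i,S}=\frac{1}{\sqrt{v_t}}\,\alpha\Big(\frac{\omega^u_{i,S}}{\sqrt{v_u}},\varepsilon_i\Big)\,g\Big(y_i,\frac{\omega^t_{i,S}}{\sqrt{v_t}}\Big).$$
>    Query $y_i$ the first time its weight $\alpha$ is nonzero. For all other $i$, put $h^t_{i,S}=0$.
>    - Put $V^t_S=\frac1p\sum_ix_ih^t_{i,S}$ and
>    $$m^{t+1}_S=(1-\beta_t)m^t_S+\beta_t\,\frac{J_tm^t_S+V^t_S}{1+J_t}+\sigma_tZ^t.$$
> 4. Return $m^T_\emptyset$.

By induction, $m^t_S$ does not depend on the examples in the folds of $S$. We drop the subscript when $S=\emptyset$. The procedure takes $d^2\operatorname{polylog}(d)$ operations.

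We analyze it as $p\to\infty$ with $T$ fixed, and limits of random quantities are in probability. A *local law* is a sequence of laws of $(z,x)$ with $x$ log-concave and $\|\mathbb E xx^\top-\mathrm{Id}\|\to0$, together with a function $R(x)$ such that $|R|\le2$ and $\mathbb ER\to0$. The function $R$ describes how the noise varies, and is zero except in the proof of Theorem 2. Let $U$ be uniform on $[-A,A]$ and independent of everything else.

**Definition 3.** A possibly random tuple $a=(a_1,\dots,a_k)$ of vectors is *generic with Gram matrix $Q$* if $\langle a_i,a_j\rangle\to Q_{ij}$ and the following holds. Let $\xi\sim N(0,Q)$. Let $\varphi$ be bounded and smooth, with bounded derivatives and $\mathbb E\varphi(U,\xi)=0$. Put $\varphi_a=\varphi(z,\langle a_1,x\rangle,\dots,\langle a_k,x\rangle)$. Then, averaging over a fresh $(z,x)$,
$$\mathbb E\varphi_a\to0,\quad\mathbb E[R\varphi_a]\to0,\quad\|\mathbb E[xR\varphi_a]\|\to0,\quad\Big\|\mathbb E[x\varphi_a]-\sum_j\mathbb E[\partial_{\xi_j}\varphi(U,\xi)]\,a_j\Big\|\to0.$$

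In words, the data behave like Gaussian data along these directions.

**Lemma 2.** Let $\theta$ be deterministic and generic with Gram matrix $1$. Call the labels *ideal* if $y\sim W(\cdot\mid\operatorname{sign}s)$, or if $W$ is the binary symmetric channel with flip rate $\eta$ and $\mathbb E[y\mid z,x]=(1-2\eta+R(x))\operatorname{sign}s$.

1. With ideal labels, $(\theta,m^0,\dots,m^T)$ is generic, and its Gram matrix is the covariance of $(B(1),B(1-v_0),\dots,B(1-v_T))$. In particular, $\|\theta-m^T\|^2\to v_T$.
2. Fix $c>0$ and let $T$ be large. Suppose each label differs from an ideal one with probability at most $e^{-cT^3}$, independently across examples. Then $\|\theta-m^T\|\le2\sqrt{v_T}$ with probability at least $1-e^{-T}-o(1)$, and the expected number of queries is at most $p(\nu T+O(1))$.

The proof is in Appendix B.

### 4.2 Procedure Refine and its guarantees

The error of the current vector $w$ need not be generic. Refine first replaces $w$ by a noisier but almost unbiased estimate, using the margin as a uniform dither. The new error is essentially sampling noise, which is generic. This loses a factor $T^3$ in accuracy, while Decode gains $e^{\Delta T/2}$.

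> **Algorithm 3: Refine$(w,r)$**
> 1. Let $\rho=T^3r$. Compute the empirical second moment $\hat\Sigma$ of $X^\perp$ from $p\lceil\ln p\rceil$ unlabeled examples in the band $|\langle w,X\rangle|\le\rho$. Put $x=\hat\Sigma^{-1/2}X^\perp$ and $w(m)=w+\rho\hat\Sigma^{-1/2}m$.
> 2. Query $\lceil\lambda^2p\rceil$ new examples from this band, and let $\bar m$ be the average of $\tilde yx$. If $\|w(\bar m)\|>2$, return $w$.
> 3. Let $z=\langle w(\bar m),X\rangle/\rho$. Run Decode on examples $(z,x)$ from the band $|z|\le A$.
> 4. Return $w(\bar m+m^T)$, normalized.

**Lemma 3.** There is a constant $c_1$ such that for every large $T$ there are $d_0$ and $r_0>0$ with the following property. Let $d\ge d_0$, $\eta_0\le e^{-T^3}$ and $\angle(w,w^\star)\le r\le r_0$. Then with probability at least $1-\gamma$, Refine returns a vector within angle $c_1T^3e^{-\Delta T/2}r$ of $w^\star$. It makes at most $d(\nu T+O(1))$ queries in expectation, and never more than $e^{O(T)}d$.

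The proof is in Appendix C.

### 4.3 Procedures Initialize and Check and their guarantees

These two standard procedures are described and analyzed in Appendix D.

**Lemma 4.**

1. For each constant $r_0>0$, if $\eta_0$ is small enough, Initialize uses $O(d)$ labels and finds $w$ with $\angle(w,w^\star)\le r_0$ with probability at least $1-\delta/4$.
2. There is a constant $L$ such that, if $\rho$ and $\eta_0$ are small enough, $\text{Check}(w,\rho)$ uses $O(d)$ labels. With probability at least $1-e^{-2d}$, it accepts if $\angle(w,w^\star)\le\rho/L$ and rejects if $\angle(w,w^\star)\ge L\rho$.

## 5 Performance guarantees

Throughout, $D_X$ is any isotropic log-concave distribution.

**Theorem 1.** Fix a channel $W$ of capacity $\mathsf C>0$ and $\gamma,\delta\in(0,1)$. There are $d_0$ and $\eta_0>0$ such that the following holds for all $d\ge d_0$ and $\exp(-e^d)\le\epsilon\le\frac12$. Under $(W,\eta_0)$-channel noise, with probability at least $1-\delta$, Algorithm 1 returns $w$ with $\operatorname{dis}(h_w)\le\epsilon$ using at most
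$$(1+\gamma)\,\frac{d\ln(1/\epsilon)}{\mathsf C}+O(d)$$
labels, $\tilde O(d/\epsilon)$ unlabeled examples, and $\tilde O(d^3+d^2/\epsilon)$ arithmetic operations.

**Theorem 2.** Fix $\eta\in(0,\frac12)$ and $\gamma,\delta\in(0,1)$. Let $d$ be large enough, $\exp(-e^d)\le\epsilon\le\frac12$ and $\Lambda\ge1$. Under $\Lambda$-Lipschitz $\eta$-Massart noise, a variant of Algorithm 1 that knows $\eta$ and $\Lambda$ achieves $\operatorname{dis}(h_w)\le\epsilon$ with probability at least $1-\delta$. It takes time $\operatorname{poly}(d,1/\epsilon)$ and uses at most
$$(1+\gamma)\,\frac{d\ln(1/\epsilon)}{\ln2-H(\eta)}+d\operatorname{polylog}(d\Lambda)$$
labels.

The matching lower bound is an instance of the classical strong converse for channels with feedback (Wolfowitz, 1964). It covers Theorem 2 as well, because a constant flipping probability is Lipschitz.

**Theorem 3.** Fix $W,\gamma,\delta$, and let $d$ and $1/\epsilon$ be large enough. Suppose an algorithm makes at most $(1-\gamma)d\ln(1/\epsilon)/\mathsf C$ queries at arbitrary points, answered through $W$. Then for some $w^\star$ it achieves $\operatorname{dis}(h)\le\epsilon$ with probability at most $\delta$.

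### 5.1 Proof of Theorem 1

We may take $\gamma$ small and prove the bound with $1+O(\gamma)$ in place of $1+\gamma$. Each accepted iteration divides $r$ by $M=e^{\Delta T/2}/(c_1L^2T^3)$. Each iteration, including Check, uses at most $d(\nu T+O(1))$ labels in expectation. Choose $T$ so large that Lemma 3 applies and
$$\frac{\nu T+O(1)}{\ln M}=\frac{\nu T+O(1)}{\Delta T/2-O(\ln T)}\le\frac{1+2\gamma}{\mathsf C}.$$
Then choose $r_0$ and $d_0$, and finally $\eta_0$, to satisfy Lemmas 3 and 4.

The invariant $\angle(w,w^\star)\le r$ holds after a successful initialization, and persists while Check makes no error. Under the invariant, each iteration is accepted with conditional probability at least $1-2\gamma$. We need $k=\ln(1/\epsilon)/\ln M+O(1)$ acceptances, and each iteration uses $O(d)$ labels in the worst case. By Azuma's inequality, except with probability $\delta/4$, it suffices to run $(1+O(\gamma))k+O(1)$ iterations, and these use at most $(1+O(\gamma))d\ln(1/\epsilon)/\mathsf C+O(d)$ labels.

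There are $O(e^d)$ iterations, so Check errs in one of them with probability $O(e^{-d})$. At the end $\angle(w,w^\star)\le c\epsilon$, so $\operatorname{dis}(h_w)\le\epsilon$.

Each iteration draws $O(d\ln d)$ examples from bands of mass $\Omega(\epsilon)$ and does $\tilde O(d^3)$ further work. Markov's inequality gives the remaining bounds. ∎

Theorem 2 is proved in Appendix E.

### 5.2 Proof of Theorem 3

By Fact 1 and a packing of the sphere, there are $M\ge(c/\epsilon)^{d-1}$ halfspaces that pairwise disagree on mass more than $2\epsilon$. A successful learner identifies which of them is the target.

Let $Q^\star$ be the capacity-achieving output law, so that $\mathrm{KL}(W(\cdot\mid\pm1)\,\|\,Q^\star)\le\mathsf C$. Compare the law of the $N$ answers under a given target with $N$ independent draws from $Q^\star$. The log-likelihood ratio has bounded increments with conditional means at most $\mathsf C$. It therefore exceeds $N\mathsf C+t$ with probability $O(N/t^2)$. By a change of measure, the average success probability over the $M$ targets is at most
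$$e^{N\mathsf C+t}/M+O(N/t^2).$$
For $t=\frac\gamma2d\ln(1/\epsilon)$, both terms tend to zero. ∎

## 6 Conclusions and open problems

For noisy halfspaces under log-concave distributions, neither polynomial time nor the restriction to a random pool costs anything in the exponent of the learning curve. The main open problem is whether this remains true under arbitrary Massart noise, which may behave differently at every distance from the boundary. It is also open whether log-concavity can be weakened to the well-behaved distributions treated by Zhang and Li (2021). Finally, our constants grow very quickly as $\gamma\to0$, and a practical algorithm would need a polynomial dependence on $1/\gamma$.

## A Precise settings of parameters

Let $\Phi(q)$ be a capacity-achieving input probability, and let $A=|q|+2$. The *ideal process* is
$$\omega_t=U+B(1-v_t),\qquad s=U+B(1),\qquad y\sim W(\cdot\mid\operatorname{sign}s).$$
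For $0<b'<b\le1$, put
$$\pi_u(b)=\Pr\big(|\omega_u/\sqrt{v_u}-q|\le b\big),\qquad\pi_*=\inf_u\frac{\pi_u(b')}{\pi_u(b)},\qquad j_l=\min_{|q'-q|\le b}j(q',\Delta l).$$
On $[-A+1,A-1]$ the density of $\omega_u$ lies between $1/(4A)$ and $1/(2A)$. Hence $\pi_u(b)=\Theta(b\sqrt{v_u})$, and $\pi_*\to1$ as $b'\to b$.

The function $j$ is positive and continuous, and $\int_0^\infty j(q,\tau)\,d\tau=2\mathsf C$ by Lemma 1. So we can choose $\Delta$ and $k_0$, then $b$, then $b'$, such that
$$\pi_*e^{-\Delta}\Delta\sum_{l=0}^{k_0}j_l\ge\frac{2\mathsf C}{1+\gamma}.\tag{2}$$

Let $\chi$ equal $1$ on $[q-b',q+b']$ and vanish outside $[q-b,q+b]$. Take it to be the squared sine of a smooth function with values in $[0,\pi/2]$, so that $\alpha$ is smooth. For the symmetric channel, take $q=0$ and $\chi$ even. None of these choices depends on $T$.

Set $\nu_u=\nu$ for $u\ge k_0$, and $\nu_u=\max(\nu,e^\Delta/(\pi_*j_0))$ for $u<k_0$. Define
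$$\kappa_u=\frac{\nu_u}{\pi_u(b)},\qquad J_t=\frac1{v_t}\sum_{u\le t}\kappa_u\,\mathbb E\Big[\chi\Big(\frac{\omega_u}{\sqrt{v_u}}\Big)I\Big(\frac{\omega_t}{\sqrt{v_t}}\Big)\Big].$$
Conditioning on $\omega_u$ gives $v_tJ_t\ge\pi_*\sum_{u\le t}\nu_uj_{t-u}$. This is at least $e^\Delta$: use the term $u=t$ if $t<k_0$, and (2) otherwise. Therefore $\tilde v_t:=1/(1+J_t)<v_{t+1}$, and we may set
$$\beta_t=\frac{v_t-v_{t+1}}{v_t-\tilde v_t}\in(0,1),\qquad\sigma_t^2=\beta_t(1-\beta_t)(v_t-\tilde v_t).$$
Decode draws $n\le e^{O(T)}p$ examples in all, and $\sum_{u<T}\nu_u=\nu T+O(1)$.

## B Guarantees of Decode: proof of Lemma 2

### B.1 Generic tuples

Genericity is preserved under fixed linear combinations of the vectors, and under perturbations of norm $o(1)$.

Definition 3 also extends to bounded mean-zero $\varphi$ that are almost surely continuous at $(U,\xi)$. The coefficient vector $\mathbb E\nabla_\xi\varphi$ is then replaced by any solution $\mathbf c$ of $Q\mathbf c=\mathbb E[\xi\varphi]$. For smooth $\varphi$ the two forms agree, by Gaussian integration by parts. In general, approximate $\varphi$ in $L^2$ by smooth functions. The error is controlled by (1), because $(z,\langle a_1,x\rangle,\dots,\langle a_k,x\rangle)$ converges in law to $(U,\xi)$.

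**Lemma 5.** Let $a$ be a deterministic, possibly empty, generic tuple with Gram matrix $Q$. Let $G$ be a centered Gaussian tuple with covariance $Q'\otimes\mathrm{Id}/p$.

1. The tuple $(a,G)$ is generic with Gram matrix $\operatorname{diag}(Q,Q')$.
2. The same holds for $(a,N)$ if $\mathbb E\Psi(N)-\mathbb E\Psi(G)\to0$ whenever $\Psi$ and the operator norms of its first three derivatives are bounded uniformly in $p$.

*Proof.* For item 1 we may assume that $Q'$ is the identity. The inner products clearly converge. Let $R'$ be either $1$ or $R$, and put $F(G)=\mathbb E_{z,x}[xR'\varphi_{(a,G)}]$. Applying the Gaussian Poincaré inequality twice gives
$$\mathbb E\|F-\mathbb EF-(\mathbb E\,DF)G\|^2\le p^{-2}\,\mathbb E\|D^2F\|_F^2\le O(p^{-2})\,\mathbb E|\langle x,x'\rangle|^3=O(p^{-1/2}),$$
where $x'$ is an independent copy of $x$.

Given $x$, the variables $\langle G_j,x\rangle$ are independent $N(0,\|x\|^2/p)$, and $\|x\|^2/p\to1$ by Fact 1. By (1), $\mathbb EF=\mathbb E[xR'\bar\varphi_a]+o(1)$, where $\bar\varphi$ averages $\varphi$ over standard normal values of the new arguments. Genericity of $a$ gives the required form for this term.

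The $j$th block of $\mathbb E\,DF$ is $\mathbb E[xx^\top R'\psi_j]$, where $\psi_j$ is the average over $G$ of the partial derivative of $\varphi$ in the $j$th new argument. By (1), this block sends $G_j$ to $\mathbb E[R'\psi_j]G_j+o(1)$. By genericity of $a$, the coefficient tends to the Gaussian mean of that derivative if $R'=1$, and to $0$ if $R'=R$. This proves the two vector conditions. The two scalar quantities have means $o(1)$, and variances $O(1/p)$ by the Poincaré inequality and (1).

For item 2, fix $\varphi$. Let $\mathcal D(N)$ be the sum of the squares of all the discrepancies in Definition 3, including those of the inner products. By Fact 1, the maps $N\mapsto\mathbb E[xR'\varphi_{(a,N)}]$ and $N\mapsto\mathbb E[R'\varphi_{(a,N)}]$ have derivatives of every order with operator norm $O(1)$. So the derivatives of $\mathcal D$ grow polynomially in $\|N\|$, while $\mathcal D\ge c\|N\|^4-O(1)$. Thus $\Psi=e^{-\mathcal D}$ is an admissible test function. Item 1 gives $\mathbb E\Psi(G)\to1$, so $\mathcal D(N)\to0$. ∎

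### B.2 Stability

We regard every example as having a label, whether or not it is queried. Write $O_L(a)$ for a quantity whose $L^k$ norm is $O(a)$ for each fixed $k$, uniformly over all indices.

**Lemma 6.** Suppose the labeled examples are independent.

1. Adding one fold to $S$ changes $m^t_S$ by $O_L(K^{-1/2})$.
2. Deleting one example from all sums changes $m^t_S$ and $V^t_S$ by $O_L(p^{-1/2})$. This remains true if another example has already been deleted.
3. Changing each label with probability at most $\iota$, independently across examples, changes $m^t_S$ by at most $e^{O(T^2)}\sqrt\iota+o(1)$ in $L^2$.

*Proof.* We use induction on $t$. Let $\mathbf X$ be the $n\times p$ data matrix, so that $\|\mathbf X\|=O_L(\sqrt p)$ by Fact 1. If the coefficients $h^t_{i,S}$ change by $e_i$, then $V^t_S$ changes by at most $\|\mathbf X\|\,\|e\|/p$. Each coefficient is bounded by $O(v_t^{-1/2})$ and is $O(1/v_t)$-Lipschitz in the margins. In each of the three cases, the change in $m^l_{S+i}$ is independent of $x_i$. So the margins of example $i$ change by the same order in $L^k$ as these vectors do.

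In item 1, $e_i=O(1)$ for the $O(p/K)$ examples of the added fold, and $e_i=O_L(K^{-1/2})$ for the others. In item 2, one $e_i$ is $O(1)$ and the others are $O_L(p^{-1/2})$. Both bounds follow.

For item 3, let $D_t$ be the largest $L^2$ change in any $m^l_S$ with $l\le t$. Then $\mathbb Ee_i^2\le e^{O(T)}(\iota+D_t^2)$. We have $\|\mathbf X\|\le e^{O(T)}\sqrt p$ outside an event of probability $o(1)$. That event contributes $o(1)$, because $V^t_S=O_L(1)$. The update multiplies $m^t_S$ and $V^t_S$ by numbers in $[0,1]$. Hence $D_{t+1}\le e^{O(T)}(\sqrt\iota+D_t)+o(1)$. ∎

### B.3 Proof of item 1

Let $\mathbb E_i$ denote expectation over example $i$ alone, including its label and its random sign. Define
$$N^t=\frac1p\sum_i\big(x_ih^t_i-\mathbb E_i[x_ih^t_i]\big),\qquad Y^t=J_t\theta+N^t.$$
We prove two statements by induction on $t$:

- the tuple $(\theta,m^0,\dots,m^t)$ is generic with the stated Gram matrix;
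- up to $o(1)$, $m^t$ is a fixed linear combination of the $Y^l$ and $Z^l$ with $l<t$.

Both hold for $t=0$. Assume they hold up to $t$. By Lemma 6 and a union bound with a high moment, all the tuples with one fold left out are simultaneously within $o(1)$ of this one. So Definition 3 evaluates the expectations $\mathbb E_i$, uniformly in $i$, in terms of the ideal process.

**Step 1: means and covariances.** First let $y\sim W(\cdot\mid\operatorname{sign}s)$. In the ideal process, put $g_t=v_t^{-1/2}g(y,\omega_t/\sqrt{v_t})$, and let $\mathcal F_t$ be generated by $\omega_0,\dots,\omega_t$. Given $\mathcal F_t$, we have $s\sim N(\omega_t,v_t)$, and $g_t$ is the score of $y$ with respect to $\omega_t$. Hence, for $l\le t$,
$$\mathbb E[g_t\mid\mathcal F_t]=0,\qquad\mathbb E[g_t(s-\omega_t)\mid\mathcal F_t]=I(\omega_t/\sqrt{v_t}),\qquad\mathbb E[g_t\mid\mathcal F_l,y]=g_l.\tag{3}$$
The second identity is Gaussian integration by parts. The third follows by differentiating $P(y\mid\omega_l/\sqrt{v_l})=\mathbb E[P(y\mid\omega_t/\sqrt{v_t})\mid\mathcal F_l]$ in $\omega_l$.

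For an example in batch $u\le t$, write $\chi_u=\chi(\omega_u/\sqrt{v_u})$. By (3), $\chi_ug_t$ has mean zero and is uncorrelated with the past. Its regression coefficient on $s-\omega_t$ is $\mathbb E[\chi_uI(\omega_t/\sqrt{v_t})]/v_t$. By genericity, $\mathbb E_i[x_ih^t_i]$ is this coefficient times $\theta-m^t$, up to $o(1)$. Summing over $i$ gives
$$V^t=J_t(\theta-m^t)+N^t+o(1).\tag{4}$$
Since $\mathbb E\alpha^2=\chi$, the third identity in (3) also gives, for $l,l'\le t$,
$$\frac1p\sum_i\mathbb E_i[h^l_ih^{l'}_i]\to Q_{ll'}:=J_{\min(l,l')}.\tag{5}$$

For the second kind of ideal labels, each of these expectations gains a term in which $R(x)$ multiplies a bounded function of the margins. In (5) this term is $o(1)$, by Definition 3 and $\mathbb ER\to0$. In (4) the function is proportional to
$$\chi_u\,\operatorname{sign}(s)\,\big(g(1,\cdot)-g(-1,\cdot)\big)(\omega_t/\sqrt{v_t}).$$
Both $\chi$ and $g(1,\cdot)-g(-1,\cdot)$ are even, so this function has mean zero in the ideal process. Definition 3 makes the extra term $o(1)$ here too.

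**Step 2: the noise is asymptotically Gaussian.** Let $N=(N^0,\dots,N^t)=\sum_i\zeta_i$, where $\zeta_i$ collects the terms of example $i$. Let $G$ be an independent Gaussian tuple with covariance $\Gamma=Q\otimes\mathrm{Id}/p$. We verify the hypothesis of Lemma 5 for $(Z,N)$ against $(Z,G)$.

Interpolate along $\sqrt\tau N+\sqrt{1-\tau}\,G$ and integrate by parts in $G$. It then suffices to prove, uniformly in $\tau\in(0,1)$, that
$$\mathbb E\langle N,f(N)\rangle-\mathbb E\operatorname{tr}(\Gamma\,Df(N))\to0,\tag{6}$$
where $f(N)=\tau^{-1/2}\nabla\Psi(Z,\sqrt\tau N+\sqrt{1-\tau}\,G)$ and the gradient is in the second argument. The derivative $Df$ is bounded and Lipschitz in operator norm.

A superscript $(i)$ denotes the run with example $i$ deleted. By Lemma 6 and (1), block by block and for $i\ne j$,
$$\zeta_i=x_i\,O_L(p^{-1})+O_L(p^{-1}),\qquad\zeta_i-\zeta_i^{(j)}=x_i\,O_L(p^{-3/2})+O_L(p^{-3/2}).\tag{7}$$
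In each expression the first $O_L$ is a scalar and the second is a vector. Also $N-N^{(i)}=O_L(p^{-1/2})$. These bounds persist after a further deletion.

Put $D_i=Df(N^{(i)})$ and $D_{ij}=Df(N^{(i,j)})$. Since $\mathbb E_i\zeta_i=0$, a Taylor expansion around $N^{(i)}$ gives
$$\mathbb E\langle\zeta_i,f(N)\rangle=\mathbb E\langle\zeta_i,D_i\zeta_i\rangle+\sum_{j\ne i}\mathbb E\langle\zeta_i,D_i(\zeta_j-\zeta_j^{(i)})\rangle+O(p^{-3/2}).$$

Consider the first term. Each block $M$ of $D_i$ is independent of example $i$, so $x_i^\top Mx_i=\operatorname{tr}M+o(p)$ in $L^2$ by Fact 1. Moreover, $D_i=Df(N)+O_L(p^{-1/2})$. By (5) and (7), the first terms sum over $i$ to $\mathbb E\operatorname{tr}(\Gamma\,Df(N))+o(1)$.

From the $(i,j)$ cross term, subtract $\mathbb E\langle\zeta_i^{(j)},D_{ij}(\zeta_j-\zeta_j^{(i)})\rangle$. This quantity is zero, because only the last factor involves example $j$, and its $\mathbb E_j$ vanishes. What remains is the expectation of
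$$\langle\zeta_i-\zeta_i^{(j)},D_i(\zeta_j-\zeta_j^{(i)})\rangle+\langle\zeta_i^{(j)},(D_i-D_{ij})(\zeta_j-\zeta_j^{(i)})\rangle.$$
For a block $M$ of $D_i$ or of $D_i-D_{ij}$, the vector $Mx_j$ is independent of $x_i$. So $x_i^\top Mx_j$ is $O_L(\sqrt p)$ in the first case and $O_L(1)$ in the second. By (7), both inner products are $O_L(p^{-5/2})$. There are $O(p^2)$ pairs, so (6) follows.

By Lemma 5, $(\theta,Z^0,\dots,Z^{T-1},N^0,\dots,N^t)$ is generic with Gram matrix $\operatorname{diag}(1,\mathrm{Id},Q)$.

**Step 3: the next estimate.** All identities in this step hold up to $o(1)$. By (4),
$$\tilde m:=\frac{J_tm^t+V^t}{1+J_t}=\frac{Y^t}{1+J_t}.$$
So $m^{t+1}$ is a linear combination of the required form, and the enlarged tuple is generic. It remains to find its Gram matrix.

The vector $\theta-\tilde m=(\theta-N^t)/(1+J_t)$ has squared norm $\tilde v_t$. It is orthogonal to each $Z^l$ and to each $Y^l$ with $l\le t$, and hence to $\tilde m,m^0,\dots,m^{t+1}$. By induction, $\theta-m^t$ is orthogonal to $m^0,\dots,m^t$. Therefore $e=\tilde m-m^t$ is also orthogonal to these vectors, and $\|e\|^2=v_t-\tilde v_t$. Now
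$$m^{t+1}-m^t=\beta_te+\sigma_tZ^t,\qquad\theta-m^{t+1}=(\theta-\tilde m)+(1-\beta_t)e-\sigma_tZ^t.$$
The choice of $\sigma_t$ makes these two vectors orthogonal. Thus $\theta-m^{t+1}$ is orthogonal to $m^0,\dots,m^{t+1}$, and its squared norm is $\tilde v_t+(1-\beta_t)(v_t-\tilde v_t)=v_{t+1}$. These relations determine the Brownian Gram matrix, which completes the induction. ∎

### B.4 Proof of item 2

By Lemma 6, the estimates of the actual and ideal runs differ in $L^2$ by at most $e^{O(T^2)-cT^3/2}+o(1)$. For large $T$ this is at most $e^{-2T^2}$. Item 1 and Markov's inequality give the error bound.

An example $i$ in batch $u$ is queried only if $|\omega^u_{i,S}-q\sqrt{v_u}|\le b\sqrt{v_u}$ for one of at most $(K+1)^T$ sets $S$. Applying Lemma 6 with a moment of order greater than $2T$ gives $\max_S|\omega^u_{i,S}-\omega^u_i|\to0$. The margins $\omega^u_i$ of the two runs differ by at most $e^{-T^2}$, except with probability $O(e^{-2T^2})$. By item 1, the query probability is therefore at most $\pi_u(b)+O(e^{-T^2})+o(1)$. Summing over the $e^{O(T)}p$ examples gives $p(\nu T+O(1))$. ∎

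## C Guarantees of Refine: proof of Lemma 3

It suffices to prove the claim along an arbitrary sequence of instances with $d\to\infty$ and $r\to0$.

By Lemma 7 and Fact 1, $\hat\Sigma$ is within $o(1)$ of the second moment of $P_w$, whose eigenvalues are $\Theta(1)$. Condition on such values of $\hat\Sigma$. Then $x$ is log-concave with second moment $\mathrm{Id}+o(1)$, both under $P_w$ and under every band covered by Lemma 7. The target is a positive multiple of $w(\vartheta)$ for some $\vartheta$ with $\|\vartheta\|=O(T^{-3})$.

If $U'$ is uniform on $[-1,1]$, then $\mathbb E\operatorname{sign}(U'+t)$ equals $t$ clipped to $[-1,1]$. Apply Lemma 7 to the projections of $x$ on $\vartheta$ and on an arbitrary unit vector. By the exponential tail of $\langle\vartheta,x\rangle$ and (1),
$$\mathbb E\bar m=\mathbb E_{P_w}[x\operatorname{clip}\langle\vartheta,x\rangle]+O(\eta_0)+o(1)=\vartheta+O(e^{-cT^3})+o(1).\tag{8}$$

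Let $\theta=\mathbb E\bar m-\bar m$. This is a sum of independent centered terms, and $\tilde y^2=\lambda^2$. Step 2 of Appendix B.3 applies to it with $Q=1$ and no cross terms. Under the product of the law of $U$ and $P_w$, the empty tuple is generic. By Lemma 5, $\theta$ is generic with Gram matrix $1$ under this product law. In particular, $\|\bar m\|=O(1)$, and step 2 of Refine returns early with probability $o(1)$.

With $R=0$, each condition of Definition 3 involves only $z$, $\langle\theta,x\rangle$ and the projection on one test direction. Lemma 7 is uniform in these directions and in the tilt of the band. So $\theta$ is also generic under the law sampled in step 3 of Refine. Condition on outcomes of step 2 along which this convergence holds.

The true label is the sign of $z+\langle\vartheta-\bar m,x\rangle$, and $\vartheta-\bar m=\theta+O(e^{-cT^3})+o(1)$ by (8). By Lemma 7, $z$ is asymptotically uniform and independent of the projections of $x$ on these two vectors. So the true label differs from $\operatorname{sign}(z+\langle\theta,x\rangle)$ with probability $O(e^{-cT^3})+o(1)$. The deviation from $W$ adds at most $\eta_0$.

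Item 2 of Lemma 2 now applies, with a smaller $c$. For large $T$ it gives $\|\vartheta-\bar m-m^T\|\le3\sqrt{v_T}$ with probability at least $1-\gamma$. The angle of the output is then $O(\rho\sqrt{v_T})=O(T^3e^{-\Delta T/2}r)$. The same item bounds the expected number of queries, and step 2 adds only $O(d)$. ∎

## D Guarantees of Initialize and Check: proof of Lemma 4

**Initialize.** We minimize an unbiased convex loss, as in Natarajan et al. (2013). Let
$$\mathcal L(w)=\mathbb E\big[|\langle w,X\rangle|-h_{w^\star}(X)\langle w,X\rangle\big].$$
Then $\mathcal L(w^\star)=0$. By Fact 1, half of the disagreement region of $h_w$ and $h_{w^\star}$ lies at distance $\Omega(\angle(w,w^\star))$ from $w^\perp$. Hence $\mathcal L(w)\ge c\|w\|\angle(w,w^\star)^2$. Fact 1 also gives a constant $c_0>0$ with $\mathbb E|\langle w,X\rangle|\ge2c_0$ for all unit vectors $w$.

Query $n$ random examples, and let $\hat\mu$ be the average of $\tilde yX$. By projected subgradient descent, minimize
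$$\frac1n\sum_i|\langle w,X_i\rangle|-\langle\hat\mu,w\rangle\qquad\text{subject to}\quad\|w\|\le1,\ \ \langle\hat\mu,w\rangle\ge c_0.$$
By symmetrization, contraction and Markov's inequality, with probability $1-\delta/4$ this objective is within $\iota=O(\sqrt{d/n}+\eta_0)$ of $\mathcal L$ on the unit ball, and $\hat\mu$ is within $\iota$ of $\mathbb E[h_{w^\star}(X)X]$. For small $\iota$, the unit vector $w^\star$ is feasible, and all feasible points have norm at least $c_0/2$. An $\iota$-approximate minimizer therefore has angle $O(\sqrt\iota)$ with $w^\star$. Take $n$ to be a large multiple of $d$.

**Check.** Average $\tilde y\,h_w(X)$ over $O(d)$ examples from the band $|\langle w,X\rangle|\le\rho$, and accept if the average exceeds $\frac12$. Let $\phi=\angle(w,w^\star)$. By Lemma 7, and by pairing opposite margins, the mean is
$$\operatorname{sign}(\cos\phi)\,\Pr\big(|Y\tan\phi|<\rho|U'|\big)+O(\eta_0)+o(1)\qquad(\rho\to0).$$
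Here $Y$ is a one-dimensional marginal of $P_w$, and $U'$ is independent and uniform on $[-1,1]$. The variable $Y$ has bounded density and bounded second moment. So for large $L$ the mean exceeds $\frac34$ when $\phi\le\rho/L$, and is below $\frac14$ when $\phi\ge L\rho$. Hoeffding's inequality finishes the proof. ∎

## E Proof of Theorem 2

Let $\rho_1=(d\Lambda)^{-4}$. For fixed $\eta$ and $\delta$, the algorithm of Zhang and Li (2021) reaches excess error $\epsilon'$ with $d\operatorname{polylog}(d/\epsilon')$ labels in time $\operatorname{poly}(d,1/\epsilon')$. Use it in place of Initialize to reach angle $r_0=\max(\rho_1^2,c\epsilon)$. If $r_0=c\epsilon$, we are done. Otherwise every later band has $\rho\le\rho_1$. Item 2 of Lemma 7 then applies, and $\eta(X)=\eta(X^\perp)+o(1)$ in probability on each band.

**Calibration.** Let $\angle(w,w^\star)\le\rho_1^2$. The set $|\langle w,X\rangle|\le\rho_1$ is both a band around $w$ and a tilted band around $w^\star$. So $\mathbb E\eta(X)$, $\mathbb E[XX^\top]$ and $\mathbb E[\eta(X)XX^\top]$ agree up to $o(1)$ under this band, under $P_w$ and under $P_{w^\star}$. For the matrices this holds in operator norm, since projections have bounded fourth moments. On this band, $h_w=h_{w^\star}$ with probability $1-o(1)$.

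Query $d\operatorname{polylog}(d)$ examples once from this band, for the initial $w$. Averaging $y\,h_w(X)$ and $y\,h_w(X)XX^\top$ estimates the means of $1-2\eta(X)$ and $(1-2\eta(X))XX^\top$ to within $o(1)$. For the matrix, truncate $\|X\|$ and apply the matrix Bernstein inequality.

The mean noise rate is at most $\eta$. By flipping every subsequent label with a suitable fixed probability, we therefore obtain
$$\mathbb E[y\mid X]=\psi(X)h_{w^\star}(X),\qquad(1-2\eta)^2\le\psi\le1,\qquad\mathbb E_{P_w}\psi=1-2\eta+o(1),$$
uniformly over all such $w$. We also know $\mathbb E_{P_w}[\psi XX^\top]$ to within $o(1)$. Run the loop of Algorithm 1 for the symmetric channel of flip rate $\eta$, with $\tilde y=y/(1-2\eta)$. In the analysis, put $R(x)=\psi(X^\perp)-(1-2\eta)$.

**Refine.** Let $F=\mathbb E_{P_w}[\psi xx^\top]/(1-2\eta)$. This matrix has eigenvalues $\Theta(1)$, and calibration provides an estimate $\hat F=F+o(1)$. Equation (8) becomes
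$$\mathbb E\bar m=F\vartheta+O(e^{-cT^3})+o(1),$$
so we replace $\bar m$ by $\hat F^{-1}\bar m$ in Refine.

The vector $\theta=\mathbb E\bar m-\bar m$ has covariance of norm $O(1/p)$. By (1), $F-\mathrm{Id}$ has Frobenius norm $o(\sqrt p)$. Hence $\hat F^{-1}\theta=\theta+o(1)$, and
$$\vartheta-\hat F^{-1}\bar m=\theta+O(e^{-cT^3})+o(1),$$
as before. Lemma 5 makes $\theta$ generic under the product law. The conditions involving $R$ transfer to the tilted band by item 2 of Lemma 7 and the Cauchy–Schwarz inequality. The rest of Appendix C applies, with the second kind of ideal labels.

**Check.** The event in the formula for the mean is now weighted by the bounded factor $\psi/(1-2\eta)$. This factor has mean $1+o(1)$ when the candidate is within angle $\rho/L$ of $w^\star$. Item 2 of Lemma 4 therefore holds with a larger $L$.

The argument of Section 5.1 completes the proof. ∎

## F Auxiliary lemma

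**Lemma 7.** Let $w$ be a unit vector, let $e\perp w$ satisfy $\|e\|=O(1)$, and fix $A>0$. Put $z=\langle w+\rho e,X\rangle/\rho$, and condition $X\sim D_X$ on $|z|\le A$. Let $U$ be uniform on $[-A,A]$ and independent of $Y\sim P_w$.

1. Let $\Pi$ be an orthogonal projection in $w^\perp$ of bounded rank. As $\rho\to0$, the total variation distance between $(z,\Pi X^\perp)$ and $(U,\Pi Y)$ tends to zero, even with any fixed polynomial weight. The convergence is uniform in $d,D_X,w,e$ and $\Pi$. Each one-dimensional marginal of $P_w$ has density $O(1)$ and second moment $\Theta(1)$.
2. If $d\to\infty$ and $\rho=O(d^{-4})$, the total variation distance between $(z,X^\perp)$ and $(U,Y)$ tends to zero.

*Proof.* For item 1, enlarge the range of $\Pi$ to contain $e$. Let $f$ be the density of $(\langle w,X\rangle,\Pi X^\perp)$ under $D_X$. It is isotropic and log-concave in bounded dimension. So $f\le O(e^{-c\|\cdot\|})$ everywhere, and $f\ge c$ on a ball of radius $c$ about the origin (Lovász and Vempala, 2007). These bounds give the claim about marginals. The two laws have densities proportional to
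$$f(\rho(z-\langle e,x\rangle),x)\qquad\text{and}\qquad f(0,x).$$

Any sequence of such densities $f$ has a subsequence converging weakly to an isotropic log-concave density. The convergence is then uniform on closed sets of continuity points of the limit (Schuhmacher, Hüsler and Dümbgen, 2011). The discontinuities lie on the boundary of a convex set whose interior contains the origin. They therefore meet the hyperplane $\{(0,x)\}$ in a null subset of it. Along the subsequence, both displayed functions have the same limit almost everywhere. Dominated convergence proves item 1.

For item 2, let $f$ be the density of $D_X$ itself. On the ball of radius $\frac19$ we have $f\ge e^{-O(d)}\sup f$ (Lovász and Vempala, 2007, Theorem 5.14). With $\kappa=d^{-2}$, log-concavity gives
$$f((1-\kappa)X+X')\ge e^{-O(\kappa d)}f(X)\qquad\text{whenever }\|X'\|\le\kappa/9.$$
Let $F_0(z,x)=f(x)$ and $F_1(z,x)=f(x+\rho(z-\langle e,x\rangle)w)$ be the two unnormalized densities. For $\|x\|\le d$ and all $i,j\in\{0,1\}$, it follows that
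$$F_i(z,(1-\kappa)x)\ge(1-o(1))F_j(z,x).$$
By item 1, both laws have $\mathbb E\|x\|^2=O(d)$, so they put mass $1-o(1)$ on $\|x\|\le d$. Also $(1-\kappa)^p\to1$. Integrating the inequality shows that the two normalizing constants have ratio $1+o(1)$. Taking $j=0$ then shows that both laws are within $o(1)$ of the law of $(U,(1-\kappa)Y)$. ∎
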